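# On the limits of thresholded sparse Bayesian learning in well-conditioned linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yee and Atchadé (2015) proved that hard-thresholded sparse Bayesian learning (SBL) has squared error of order $\sigma^2s\log(p)/n$ for orthogonal designs, and asked for which other designs this holds. We study the question for the global maximizer of the marginal likelihood, under Gaussian noise of known variance. For $p\le n$ and $s$ at most a small multiple of $p$, we construct a design with condition number bounded by an absolute constant, and an $s$-sparse signal, such that with probability at least $1-e^{-s/25}$ every threshold gives squared error at least of order $\sigma^2p/n$. This is the error of least squares. A second well-conditioned design also satisfies the restricted isometry bounds of a square Gaussian matrix. On it, a prescribed threshold of order $\log p$ gives, with high probability, squared error at least of order $\sigma^2p/(n\log p)$ for every signal whose sparsity is at most a small multiple of $p/\log p$. Both orders are optimal, the second at the zero signal. In contrast, the orthogonal rate persists when the normalized Gram matrix is within a fixed $\delta<\sqrt2-1$ of the identity in operator norm.

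## 1. Introduction

Sparse Bayesian learning (Tipping, 2001) gives each regression coefficient its own prior variance and estimates these variances by maximum marginal likelihood. Wipf and Rao (2004) showed that it recovers sparse signals in the absence of noise. With noise and an orthogonal design, Yee and Atchadé (2015) showed that it keeps about 32% of the irrelevant variables, but with small variances. A hard threshold removes these variables and yields the squared error $\sigma^2s\log(p)/n$ of the lasso. Here $n$ is the sample size, $p$ the number of regressors, $s$ the sparsity and $\sigma^2$ the noise variance. Their main open problem is to find the designs for which this remains true, and they suggest a comparison with lasso theory. For the lasso, a restricted eigenvalue condition is enough (Bickel et al., 2009).

Later work has taken other directions. Rudy and Sapsis (2021) analyze several thresholded variants for orthogonal features. Ament and Gomes (2021) prove recovery guarantees for a stepwise algorithm derived from SBL. Xiao and Slock (2026) describe a typical coordinate of a stationary point for i.i.d. Gaussian designs, under regularity assumptions on the stationary branch. We know of no earlier result deciding whether the design conditions of lasso theory suffice for thresholded SBL.

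We show that they do not, for the global maximizer with known noise variance. On a design with bounded condition number, thresholded SBL can discard a variable whose $t$-statistic is of order $\sqrt p$, and even a threshold chosen with knowledge of the truth may do no better than least squares. Adding restricted isometry does not restore the lasso rate. We give matching upper bounds for the two main examples. We also show that the rate does extend to a fixed neighborhood of the orthogonal designs.

The examples rest on one observation: for some designs, Gaussian noise has a larger expected maximized log-likelihood after it has been shifted. If one column can shift the noise in many independent copies of such a design, its coefficient is pushed far from the truth, in a random direction.

Several ingredients have precedents. Freedman and Diaconis (1982) found a similar two-well inconsistency for non-convex location M-estimators. Their errors are multimodal, whereas ours are Gaussian. We use the penalized form of SBL due to Wipf and Nagarajan (2008). Wipf (2011) observed, as an advantage in the noiseless case, that SBL is insensitive to low-rank structure in the design, and our second example exploits a related insensitivity. The change of variables behind our positive result resembles that of Ament et al. (2024), whose concavity conditions restrict the norm of the data.

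Section 2 states the results, and Section 3 lists what remains open. The proofs are collected in Section 4.

## 2. Thresholded SBL for non-orthogonal designs

We work throughout under the following assumption.

**H1.** $Y=X\beta_\star+\epsilon$, where $\epsilon\sim\mathbf N(0,\sigma^2I_n)$ and $\sigma^2$ is known. The matrix $X\in\mathbb R^{n\times p}$ is non-random and its columns satisfy $\|x_j\|^2=n$.

Let $s$ be the number of non-zero components of $\beta_\star$. For $\gamma\in[0,\infty)^p$, put $\Gamma=\operatorname{diag}(\gamma)$ and $\Sigma_\gamma=\sigma^2I_n+X\Gamma X'$. Under the prior $\beta\sim\mathbf N(0,\Gamma)$, the log marginal likelihood is, up to a constant,
$$\ell(\gamma)=-\tfrac12\log\det\Sigma_\gamma-\tfrac12Y'\Sigma_\gamma^{-1}Y .$$
Let $\hat\gamma$ be any measurable choice of global maximizer, and let $\hat\beta$ be the posterior mean under $\hat\gamma$. For $z\ge0$, set
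$$\hat{\mathsf I}(z)=\{j:\hat\gamma_j>\sigma^2z/n\}.$$
The thresholded estimator $\tilde\beta(z)$ is the posterior mean after the variances outside $\mathsf I=\hat{\mathsf I}(z)$ are set to zero:
$$\tilde\beta_{\mathsf I}(z)=\big(X_{\mathsf I}'X_{\mathsf I}+\sigma^2\hat\Gamma_{\mathsf I}^{-1}\big)^{-1}X_{\mathsf I}'Y,\qquad \tilde\beta_{\mathsf I^c}(z)=0 .$$
Thus $\tilde\beta(0)=\hat\beta$. Theorem 1 of Yee and Atchadé (2015) concerns $X'X$ diagonal and $z$ a constant multiple of $\log p$.

We replace orthogonality by two conditions on $G=X'X/n$.

**H2($\kappa$).** All eigenvalues of $G$ lie in $[1/\kappa,\kappa]$.

**H3($\kappa$).** For $1\le k\le p$ and every set $T$ of $k$ indices,
$$\|G_{TT}-I_k\|_{\rm op}\le\kappa\sqrt{k\log(ep/k)/p}.$$

H2 implies the restricted eigenvalue condition at every order, so under it the lasso has squared error $O(\sigma^2s\log(p)/n)$ with high probability. H3 is the restricted isometry bound of a square Gaussian matrix. In particular, it makes all correlations between columns $O(\sqrt{\log(p)/p})$.

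### 2.1. A strong signal can be discarded

**Theorem 1.** *There are absolute constants $\kappa,c,C>0$ with the following property. For $n\ge p$ and $1\le s\le cp$, there exist a design satisfying H2($\kappa$) and a vector $\beta_\star$ with $s$ non-zero components, each at least $c\sigma\sqrt{p/(sn)}$, such that under H1:*

*(i) for every $j$ with $\beta_{\star,j}\ne0$ and every $z>0$,*
$$\mathbb P\big[j\notin\hat{\mathsf I}(z)\big]\ge\tfrac12-C/z;$$

*(ii) with probability at least $1-e^{-s/25}$,*
$$\inf_{z\ge0}\|\tilde\beta(z)-\beta_\star\|^2\ge c\,\frac{\sigma^2p}{n}.$$

*Proof.* See Section 4.3.

Part (ii) covers unthresholded SBL and every data-driven threshold. When $n=p$, it shows that none of these estimators is uniformly consistent, even for $s=1$. When $s^2\log p=o(p)$, the signal satisfies the minimum-signal condition under which Yee and Atchadé prove sign recovery. Part (i) shows that this conclusion also fails under H2.

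### 2.2. Restricted isometry does not restore the rate

The signal in Theorem 1 is tuned to the design. In the next example the design is incoherent, and all sufficiently sparse signals are affected, whatever their magnitude.

**Theorem 2.** *There are absolute constants $\kappa,c>0$ with the following property. For $n\ge p$ and $1\le z\le cp$, there exists a design satisfying H2($\kappa$) and H3($\kappa$) such that, under H1 and for every $\beta_\star$ with $s\le cp/z$:*

*(i) with probability at least $1-e^{-cp}$, the set $\hat{\mathsf I}(z)$ contains at least $cp/z$ indices $j$ with $\beta_{\star,j}=0$;*

*(ii) with probability at least $1-e^{-cp/z}$,*
$$\inf_{0\le t\le z}\|\tilde\beta(t)-\beta_\star\|^2\ge c\,\frac{\sigma^2p}{nz}.$$

*Proof.* See Section 4.4.

For $z\asymp\log p$, the squared error is thus at least of order $\sigma^2p/(n\log p)$. A fixed threshold that removes all irrelevant variables on all these designs must be at least of order $p$. Tuning the threshold to the design or to the data does not recover the lasso rate either.

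**Corollary 3.** *There are absolute constants $\kappa,c>0$ with the following property. For $n\ge p$ and $1\le s\le cp$, there exist a design satisfying H2($\kappa$) and H3($\kappa$) and an $s$-sparse $\beta_\star$ such that, under H1 and with probability at least $1-e^{-s/25}$,*
$$\inf_{z\ge0}\|\tilde\beta(z)-\beta_\star\|^2\ge c\,\frac{\sigma^2\sqrt{sp}}{n}.$$

*Proof.* See Section 4.5.

*Remark.* H2 forces $p\le n$. For $p>n$, take a block-diagonal design whose first block is one of our examples, with $\lfloor n/2\rfloor$ rows and columns, and whose second block is arbitrary. The likelihood splits. For signals supported on the first block, the lower bounds then hold with $\lfloor n/2\rfloor$ in place of $p$.

### 2.3. Upper bounds

**Proposition 4.** *Assume H1 and H2($\kappa$), and let $z\ge1$. For a constant $C_\kappa$ depending only on $\kappa$,*
$$\mathbb E\|\tilde\beta(z)-\beta_\star\|^2\le C_\kappa\frac{\sigma^2(p+sz)}{n}.$$
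*If $\beta_\star=0$, then $\mathbb E\|\tilde\beta(z)\|^2\le C_\kappa\,\sigma^2p/(nz)$.*

*Proof.* See Section 4.6.

Fix a large enough $\kappa$. For $1\le s\le cp$ and $1\le z\le p/s$, the worst-case risk over designs satisfying H2($\kappa$) and $s$-sparse signals is therefore exactly of order $\sigma^2p/n$. At $\beta_\star=0$ and for $1\le z\le cp$, it is exactly of order $\sigma^2p/(nz)$, with or without H3.

The constant $\kappa$ in the examples cannot be taken close to one.

**Proposition 5.** *Assume H1 and $p\ge2$. Suppose that the eigenvalues of $G$ lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$, where*
$$1/\lambda_--1/\lambda_+<1 .$$
*There is a constant $C=C(\lambda_-,\lambda_+)$ such that, for every $\beta_\star$ and $z\ge C\log p$, with probability at least $1-4/p$,*
$$\|\tilde\beta(z)-\beta_\star\|^2\le C\,\frac{\sigma^2sz}{n}.$$

*Proof.* See Section 4.7.

The condition holds if $\|G-I_p\|_{\rm op}\le\delta<\sqrt2-1$.

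## 3. Conclusion

With known noise variance, the rate of Yee and Atchadé extends to a fixed operator-norm neighborhood of the orthogonal designs. It does not extend to all designs with bounded condition number, even under restricted isometry.

Three questions remain. First, our constant $\kappa$ is not explicit and is presumably very large, and we do not know the condition number at which the rate first fails. Second, under both H2 and H3, the worst-case squared error with the best threshold lies between the orders $\sigma^2\sqrt{sp}/n$ and $\sigma^2p/n$, and we have not closed this gap. Third, the lower bounds concern the global maximizer, which defines the estimator. They do not describe the local maximizers at which the EM algorithm may stop.

## 4. Proofs

Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line. We use Hoeffding's inequality and two standard Gaussian bounds (see Davidson and Szarek, 2001).

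- If $Z$ is a standard Gaussian vector and $\phi$ is $\Lambda$-Lipschitz, then $\mathbb P[\phi(Z)-\mathbb E\phi(Z)>x]\le e^{-x^2/(2\Lambda^2)}$.
- If $U$ is an $N\times k$ standard Gaussian matrix, then with probability at least $1-2e^{-x^2/2}$,
$$\big|\,\|Uu\|-\sqrt N\,\big|\le\sqrt k+x\quad\text{for all unit vectors }u.\tag{1}$$

### 4.1. Preliminaries

Put $A=X/\sqrt n$ and $y=Y/\sigma$, and multiply $\beta$ by $\sqrt n/\sigma$ and $\gamma$ by $n/\sigma^2$. The noise is now standard, the columns $a_j$ have unit norm, and $\hat{\mathsf I}(z)=\{j:\hat\gamma_j>z\}$. Squared errors are measured in units of $\sigma^2/n$.

For any matrix $A$ without zero columns, write $G=A'A$ and define
$$D_A(\gamma)=\log\det(I+\Gamma^{1/2}G\Gamma^{1/2}),\qquad L(\gamma)=D_A(\gamma)+y'(I+A\Gamma A')^{-1}y,$$
$$P_A(\beta)=\inf_{\gamma\ge0}\Big\{\sum_j\frac{\beta_j^2}{\gamma_j}+D_A(\gamma)\Big\},\qquad Q_y(\beta)=\|y-A\beta\|^2+P_A(\beta).$$
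Here $0/0=0$, and $x/0=\infty$ for $x>0$. Maximizing $\ell$ is the same as minimizing $L$. The quadratic term of $L$ equals $\min_\beta\{\|y-A\beta\|^2+\sum_j\beta_j^2/\gamma_j\}$, and the posterior mean attains this minimum. Hence $\hat\beta$ minimizes $Q_y$, and
$$F_A(y):=\min_\gamma L(\gamma)=\min_\beta Q_y(\beta)\in[0,\|y\|^2].$$

We use three elementary facts.

- Multiplying $a_j$ by $t$ divides $\hat\gamma_j$ by $t^2$ and leaves $F_A$ unchanged.
- If $A$ is block diagonal, then $L$, $P_A$ and $Q_y$ are sums over the blocks.
- The maximizers and the resulting estimators depend only on $G$ and on $A'y\sim\mathbf N(G\beta_\star,G)$. Every positive definite $p\times p$ matrix is a Gram matrix in $\mathbb R^n$ when $n\ge p$, so our constructions may use any number of rows.

**Lemma 6.**

*(a) $|P_A(\beta+h)-P_A(\beta)|\le2\sum_j\|a_j\||h_j|$. Every minimizer $\beta$ of $Q_y$ satisfies $|a_j'(y-A\beta)|\le\|a_j\|$.*

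*(b) Let $G_0=A_0'A_0$. If $G\succeq G_0$, then $P_A\ge P_{A_0}$. If $\Lambda^{-1}G_0\preceq G\preceq\Lambda G_0$ and $\operatorname{rank}(G-G_0)\le r$, then $|P_A-P_{A_0}|\le r\log\Lambda$.*

*(c) If $G\succeq\kappa^{-1}I$, then $\hat\beta_j^2\le\hat\gamma_j\le\hat\beta_j^2+\kappa$.*

*Proof.* (a) Increase $\gamma_j$ by $t_j=|h_j|/\|a_j\|$. The first claim follows from
$$\frac{(\beta_j+h_j)^2}{\gamma_j+t_j}\le\frac{\beta_j^2}{\gamma_j}+\frac{h_j^2}{t_j},\qquad \partial_jD_A=a_j'(I+A\Gamma A')^{-1}a_j\le\|a_j\|^2 .$$
For the second, compare $Q_y(\beta)$ with $Q_y(\beta+te_j)$ as $t\to0$.

(b) The first claim is monotonicity of the determinant. For the second, the eigenvalues of $I+\Gamma^{1/2}G\Gamma^{1/2}$ relative to $I+\Gamma^{1/2}G_0\Gamma^{1/2}$ lie in $[1/\Lambda,\Lambda]$, and at most $r$ of them differ from one.

(c) We may assume $\hat\gamma_j>0$. With $\Sigma=I+A\hat\Gamma A'$, stationarity gives $(a_j'\Sigma^{-1}y)^2=a_j'\Sigma^{-1}a_j$. Since $\hat\beta_j=\hat\gamma_ja_j'\Sigma^{-1}y$,
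$$\hat\gamma_j-\hat\beta_j^2=\hat\gamma_j-\hat\gamma_j^2a_j'\Sigma^{-1}a_j .$$
This is a diagonal entry of the posterior covariance $(G_{\mathsf{II}}+\hat\Gamma_{\mathsf I}^{-1})^{-1}$, where $\mathsf I=\hat{\mathsf I}(0)$. It therefore lies in $[0,\kappa]$. $\square$

### 4.2. The basic construction

For a loss with symmetric convex sublevel sets, shifting Gaussian noise cannot lower the expected loss (Anderson, 1955). The next lemma shows that a shift can lower it for the loss $F_B$.

**Lemma 7.** *There exist an integer $d$, an invertible $B\in\mathbb R^{d\times d}$ with unit columns, a vector $v\in\mathbb R^d$, and numbers $\omega,\tau,c_0>0$ with $\omega^2+\|v\|^2=1$, such that*
$$g(t)=\mathbb E\,F_B(Z-tv)+\omega^2t^2,\qquad Z\sim\mathbf N(0,I_d),$$
*is even and satisfies*
$$g(t)-g(\tau)\ge c_0(|t|-\tau)^2\quad\text{for all }t\in\mathbb R.\tag{2}$$

*Proof. Step 1: columns on a cone.* Let $\mathcal N$ be a finite $k^{-1/2}$-net of the unit sphere of $\mathbb R^k$, consisting of $d\ge k+1$ unit vectors. Let $A$ have the columns $a_w=(1,w)\in\mathbb R^{1+k}$, $w\in\mathcal N$. Let $Z=(Z_0,Z_1)$ be standard Gaussian in $\mathbb R\times\mathbb R^k$, and let $e_0=(1,0)$.

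For $y=Z+\sqrt k\,e_0$, choose $w\in\mathcal N$ within $k^{-1/2}$ of $Z_1/\|Z_1\|$. Use this column alone, with $\beta_w=\sqrt k$ and $\gamma_w=k$. The squared residual is at most $Z_0^2+2(\|Z_1\|-\sqrt k)^2+2$. Since $\mathbb E(\|Z_1\|-\sqrt k)^2\le2$,
$$\mathbb E\,F_A(Z+\sqrt k\,e_0)\le8+\log(1+2k).\tag{3}$$

We next show that
$$F_A(y)\ge2\log\|y\|^2-4\qquad\text{if }y\ne0\text{ and }y_0^2\le\|y\|^2/4.\tag{4}$$
Fix $\gamma$ and put $M=A\Gamma A'$. Let $\lambda$ be its largest eigenvalue, $u$ a corresponding unit eigenvector, and $\rho=\operatorname{tr}M-\lambda$. Then
$$\det(I+M)\ge(1+\lambda)(1+\rho),\qquad q:=y'(I+M)^{-1}y\ge\frac{\|y\|^2}{1+\lambda}.$$
Let $J=\operatorname{diag}(1,-I_k)$. Every column satisfies $a_w'Ja_w=0$, so $\operatorname{tr}(JM)=0$ and $\lambda|u'Ju|\le\rho$.

We claim that $q\ge\|y\|^2/(64(1+\rho))$. If $|u'Ju|\ge1/4$, this follows from $\lambda\le4\rho$. Otherwise, let $\bar y=y/\|y\|$ and let $\vartheta$ be the angle between $u$ and $\bar y$. Since $\bar y'J\bar y\le-1/2$,
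$$\tfrac14\le\operatorname{tr}\big(J(uu'-\bar y\bar y')\big)\le2\sin\vartheta .$$
The eigenvalues of $M$ on $u^\perp$ are at most $\rho$, so $q\ge\|y\|^2\sin^2\vartheta/(1+\rho)$. This proves the claim.

Average the two bounds on $q$ and use $\log x+a/x\ge1+\log a$. This gives
$$L(\gamma)\ge\log(1+\lambda)+\frac{\|y\|^2}{2(1+\lambda)}+\log(1+\rho)+\frac{\|y\|^2}{128(1+\rho)}\ge2+\log\frac{\|y\|^4}{256},$$
and (4) follows.

As $k\to\infty$, with probability tending to one, $\|Z\|^2\ge k/2$ and $Z_0^2\le\|Z\|^2/4$. Since $F_A\ge0$, (4) gives $\mathbb E F_A(Z)\ge(2-o(1))\log k$. By (3), we can fix $k$ so that
$$\mathbb E\,F_A(Z+\sqrt k\,e_0)<\mathbb E\,F_A(Z).\tag{5}$$

*Step 2: an invertible matrix.* Append zero rows to make $A$ a $d\times d$ matrix, and extend $Z$ and $e_0$ to $\mathbb R^d$. Both sides of (5) increase by $d-k-1$.

A minimizer of $L$ satisfies $\log(1+\gamma_j\|a_j\|^2)\le\|y\|^2$. For fixed $y$ and all matrices near $A$, the minimum can thus be taken over one compact set, so $F_A(y)$ is continuous in $A$. By dominated convergence, (5) holds for some invertible $B$ near $A$. Normalizing the columns of $B$ does not change $F_B$.

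*Step 3: quadratic growth.* The function $g_0(t)=\mathbb EF_B(Z-te_0)$ is continuous, even and non-negative. Hence
$$\varphi(\nu)=\min_t\{g_0(t)+\nu t^2\},\qquad\nu>0,$$
is concave and non-decreasing. By (5), $\varphi(\nu)<g_0(0)$ for all small $\nu$. A concave function has a second-order Taylor expansion at almost every point. We can therefore fix such a small $\nu$, and $h_0\in(0,\nu)$, with
$$\varphi(\nu+h)\ge\varphi(\nu)+h\tau^2-Ch^2\quad\text{for }|h|\le h_0,$$
where $\tau\ge0$ and $\tau^2$ is the derivative of $\varphi$ at $\nu$. For every $t$,
$$g_0(t)+\nu t^2-\varphi(\nu)\ge\sup_{|h|\le h_0}\{h(\tau^2-t^2)-Ch^2\}\ge c\min\{|t^2-\tau^2|,\,|t^2-\tau^2|^2\}.$$
Thus the minimizers of $g_0(t)+\nu t^2$ are exactly $\pm\tau$. Moreover $\tau>0$, because $\varphi(\nu)<g_0(0)$. The right side is at least $c\min(1,\tau^2)(|t|-\tau)^2$. Rescaling $t$ and $\tau$ by $\sqrt{1+\nu}$ gives (2), with $v=e_0/\sqrt{1+\nu}$ and $\omega^2=\nu/(1+\nu)$. $\square$

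Fix these objects from now on, and write $f=F_B$. The function $f$ is even. It is also Lipschitz, because Lemma 6(a) gives $|f(y+Bh)-f(y)|\le2\|h\|_1$. For $m\ge1$, define the square matrix of order $md+1$
$$W_m=\begin{pmatrix}\omega&0&\cdots&0\\ v/\sqrt m&B&&\\ \vdots&&\ddots&\\ v/\sqrt m&&&B\end{pmatrix}.$$
We call $W_m$ a *star*. Its first column, indexed by $0$, is the *hub*.

All columns of $W_m$ have unit norm. The inverse has the same form, with $\omega,v,B$ replaced by $1/\omega,\,-B^{-1}v/\omega,\,B^{-1}$. Hence the eigenvalues of $W_m'W_m$ lie in $[1/\kappa_0,\kappa_0]$ for an absolute constant $\kappa_0$.

**Lemma 8.** *Consider the design $W_m$, with true hub coefficient $b$ and all other true coefficients zero. There are absolute constants $C,c_1,m_0>0$ such that:*

*(a) If $b=\tau\sqrt m$ and $z>0$, then with probability at least $1/2-C/z$, every maximizer has $\hat\gamma_0\le z$.*

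*(b) If $b=0$ and $m\ge m_0$, then with probability at least $1-e^{-c_1m}$,*
$$Q_y(\beta)\ge\min Q_y+c_1m\qquad\text{whenever }|\beta_0|\le\tau\sqrt m/2.\tag{6}$$

*Proof.* Split the noise as $(\zeta,Z_1,\dots,Z_m)$, with $\zeta\in\mathbb R$ and $Z_i\in\mathbb R^d$. Set
$$\Psi(t)=(\zeta-\omega\sqrt m\,t)^2+\sum_{i=1}^mf(Z_i-tv).$$
The matrices $W_m'W_m$ and $\operatorname{diag}(1,B'B,\dots,B'B)$ differ by rank at most two, and both have spectrum in $[1/\kappa_0,\kappa_0]$. The penalty of a single unit column is $\inf_\gamma\{x^2/\gamma+\log(1+\gamma)\}$, which lies between $\log(1+x^2)$ and $1+\log(1+x^2)$. By Lemma 6(b), for all $t$,
$$\Big|\inf\{Q_y(\beta):\beta_0=b+\sqrt m\,t\}-\Psi(t)-\log\big(1+(b+\sqrt m\,t)^2\big)\Big|\le C.\tag{7}$$

We have $\mathbb E\Psi(t)=1+mg(t)$. Let $\Xi=\Psi-\mathbb E\Psi$. This function is locally Lipschitz. Its derivative is $-2\omega\sqrt m\,\zeta$ plus a sum of $m$ independent, centered, uniformly bounded terms, so it has second moment at most $Cm$. Integrating the derivative and applying the Cauchy–Schwarz inequality gives
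$$\mathbb E\sup_{|t-t_0|\le\rho}|\Xi(t)-\Xi(t_0)|^2\le Cm\rho^2\qquad(t_0\in\mathbb R,\ \rho>0).\tag{8}$$

(a) Suppose that a minimizer $t$ of $\Psi$ has $\rho<\big||t|-\tau\big|\le2\rho$. Let $t_0$ be the nearer of $\pm\tau$. By (2), $\Xi(t_0)-\Xi(t)\ge c_0m\rho^2$. By (8), this event has probability at most $C/(m\rho^2)$. Summing over $\rho=2^lx/\sqrt m$, $l\ge0$, shows that with probability at least $1-C/x^2$, all minimizers satisfy $\sqrt m\,\big||t|-\tau\big|\le x$.

Changing the sign of the noise turns $\Psi(t)$ into $\Psi(-t)$. Hence $\Psi$ has a non-positive minimizer with probability at least $1/2$. So with probability at least $1/2-C/x^2$, it has a minimizer $t^\circ$ with $|b+\sqrt m\,t^\circ|\le x$.

On this event, apply (7) at $t^\circ$ and at $(\hat\beta_0-b)/\sqrt m$. Since $\hat\beta$ minimizes $Q_y$ and $t^\circ$ minimizes $\Psi$,
$$\log(1+\hat\beta_0^2)\le\log(1+x^2)+C.$$
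By Lemma 6(c), $\hat\gamma_0\le C_1x^2$ when $x\ge1$, with $C_1$ absolute. Take $x^2=z/C_1$. For $z<C_1$, the claim is trivial after enlarging $C$.

(b) Let $\Xi^*=\sup_{|t|\le\tau}|\Xi(t)-\Xi(\tau)|$. By (8), $\mathbb E\Xi^*\le C\sqrt m$. The term $\zeta^2$ cancels in the difference, so $\Xi^*$ is a $C\sqrt m$-Lipschitz function of the noise. For large $m$, it follows that $\Xi^*\le c_0\tau^2m/8$ with probability at least $1-e^{-cm}$.

On this event, (2) gives $\Psi(t)-\Psi(\tau)\ge c_0\tau^2m/8$ for $|t|\le\tau/2$. Now (6) follows from (7), because $\log(1+\tau^2m)=o(m)$. $\square$

### 4.3. Proof of Theorem 1

Let $m=\lfloor(p/(2s)-1)/d\rfloor$, so that $m\ge p/(4ds)$ when $s/p$ is small. Let $A$ be the $p\times p$ block-diagonal matrix made of $s$ copies of $W_m$ and an identity block. The identity block has order at least $p/2$, and H2($\kappa_0$) holds. Let $\beta_\star$ equal $\tau\sqrt m$ on each hub and zero elsewhere. Part (i) is then Lemma 8(a).

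Fix an absolute constant $z_0$ for which the probability in Lemma 8(a) is at least $2/5$. The stars have independent noise. By Hoeffding's inequality, with probability at least $1-e^{-2s/25}$, at least $s/5$ hubs have $\hat\gamma_j\le z_0$. For all $z\ge z_0$, the squared error is then at least $\tau^2ms/5\ge cp$.

On the identity block, $\hat\gamma_j=(y_j^2-1)_+$. If $y_j^2\ge z_0+2$ and $z\le z_0$, then $\tilde\beta_j(z)=y_j\hat\gamma_j/(1+\hat\gamma_j)$, so $\tilde\beta_j(z)^2\ge1/2$. With probability at least $1-e^{-cp}$ there are at least $cp$ such indices. The squared error is then at least $cp$ for all $z\le z_0$.

Finally, $e^{-2s/25}+e^{-cp}\le e^{-s/25}$ when $s/p$ is small enough. $\square$

### 4.4. Proof of Theorem 2

We take many stars and add a small proportion of random rows. These rows produce restricted isometry while changing the minimum of the criterion only slightly.

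Let $\alpha\in(0,1/64)$ be an absolute constant, to be chosen in Step 3. Constants denoted $C$ do not depend on $\alpha$. By taking the constant $c$ of the theorem small, we may assume that $p/z$, and hence $p$, is as large as needed.

Put $m=\max\{\lceil m_0\rceil,\lceil4z/\tau^2\rceil\}$ and $K=\lfloor p/(md+1)\rfloor$. Then $K\ge p/(Cz)$ and $Km\ge p/(4d)$. It suffices to treat $s\le\alpha K$. Let $W$ be the $p\times p$ block-diagonal matrix made of $K$ copies of $W_m$ and $1\times1$ blocks equal to one.

*Step 1: the design.* Let $r=\lceil\alpha p\rceil\le2\alpha p$, and let $R$ be an $r\times p$ matrix with independent $\mathbf N(0,1/r)$ entries. Set
$$M=(2\kappa_0I-W'W)^{1/2},\qquad V=RM,\qquad A=\begin{pmatrix}W\\V\end{pmatrix}.$$
Then $\kappa_0I\preceq M^2\preceq2\kappa_0I$, and
$$G=W'W+V'V=2\kappa_0I+M(R'R-I)M.\tag{9}$$
For $\epsilon_1\sim\mathbf N(0,I_p)$ independent of $R$, let $u^\circ$ be the lexicographically smallest minimizer of $\|\epsilon_1-Wu\|^2+P_W(u)$. We fix a realization of $R$ with three properties.

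- **(R1)** The $r$ singular values of $R$ lie in $[\frac12\sqrt{p/r},\,2\sqrt{p/r}]$.
- **(R2)** For $1\le k\le p$ and every $k$-sparse $u$, $\ \big|\|RMu\|-\|Mu\|\big|\le4\sqrt{k\log(ep/k)/r}\,\|Mu\|$.
- **(R3)** $\mathbb P_{\epsilon_1}\big[\|Vu^\circ\|>2\|Mu^\circ\|\big]\le2e^{-r/2}$.

To see that such a realization exists, apply (1) to $\sqrt rR'$. This shows that (R1) fails with probability at most $2e^{-r/2}$. For (R2), apply (1) on the image under $M$ of each $k$-dimensional coordinate subspace, with $x^2=8k\log(ep/k)$. The total failure probability is at most $2\sum_k(ep/k)^{-3k}<1/8$. Finally, $\mathbb P_R[\|RMu\|>2\|Mu\|]\le e^{-r/2}$ for each fixed $u$. By Fubini's theorem and Markov's inequality, (R3) fails with probability at most $1/2$.

By (R1),
$$\kappa_0^{-1}I\preceq W'W\preceq G\preceq(9\kappa_0/\alpha)I.\tag{10}$$
By (9), (R2) and $k\log(ep/k)\le p$, every set $T$ of size $k$ satisfies
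$$\|G_{TT}-2\kappa_0I\|_{\rm op}\le(C/\alpha)\sqrt{k\log(ep/k)/p}.$$
The off-diagonal part of $G_{TT}$ has norm at most twice this bound. Also $1\le G_{jj}\le9\kappa_0/\alpha$. After its columns are normalized, $A$ therefore satisfies H2($\kappa$) and H3($\kappa$), with $\kappa$ depending only on $\alpha$.

Normalization multiplies $\hat\gamma_j$ by $G_{jj}\ge1$ and preserves the support of the signal. It is thus enough to prove (i) for $A$ itself.

*Step 2: $\hat\beta$ nearly minimizes the criterion of $W$.* Fix $\beta_\star$, split the noise as $(\epsilon_1,\epsilon_2)\in\mathbb R^p\times\mathbb R^r$, and write $u=\beta-\beta_\star$. The criteria of $W$ and $A$ are
$$Q^W(\beta)=\|\epsilon_1-Wu\|^2+P_W(\beta),\qquad Q^A(\beta)=\|\epsilon_1-Wu\|^2+\|\epsilon_2-Vu\|^2+P_A(\beta).$$
By (10) and Lemma 6(b),
$$0\le P_A-P_W\le r\log(9\kappa_0^2/\alpha).\tag{11}$$

Choose a minimizer $\beta_\star+u^1$ of $Q^W$ such that $u^1=u^\circ$ on every block of $W$ where $\beta_\star$ vanishes. The other blocks contain at most $s(md+1)\le\alpha p$ coordinates. By Lemma 6(a),
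$$\|W'(\epsilon_1-Wu)\|_\infty\le1\qquad\text{for }u\in\{u^\circ,u^1\}.\tag{12}$$
So $W'W(u^1-u^\circ)$ has at most $\alpha p$ non-zero entries, each bounded by $2$ in absolute value. Hence $\|u^1-u^\circ\|\le2\kappa_0\sqrt{\alpha p}$.

With probability at least $1-4e^{-r/2}$,
$$\|\epsilon_1\|\le2\sqrt p,\qquad\|\epsilon_2\|\le2\sqrt r,\qquad\|Vu^\circ\|\le2\|Mu^\circ\|.$$
We work on this event. Comparison with $u=0$ gives $\|Wu^\circ\|\le2\|\epsilon_1\|$, so $\|u^\circ\|\le C\sqrt p$.

Let $\Pi$ be the orthogonal projection onto the row space of $V$. By (R1), $VV'\succeq(p/(4r))I$, so
$$\|\Pi u^\circ\|\le2\sqrt{r/p}\,\|Vu^\circ\|\le C\sqrt{\alpha p}.$$
The vector $h=\Pi u^1$ therefore satisfies $\|h\|\le C\sqrt{\alpha p}$ and $\|h\|_1\le C\sqrt\alpha\,p$, and $V(u^1-h)=0$. By (11), (12) and Lemma 6(a),
$$\begin{aligned}Q^W(\hat\beta)\le Q^A(\hat\beta)&\le Q^A(\beta_\star+u^1-h)\\&\le\min Q^W+4\|h\|_1+\kappa_0\|h\|^2+\|\epsilon_2\|^2+r\log(9\kappa_0^2/\alpha)\\&\le\min Q^W+C_2\sqrt\alpha\,p,\end{aligned}\tag{13}$$
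where $C_2$ does not depend on $\alpha$.

*Step 3: half of the hubs survive.* Call a star *good* if its part of $\epsilon_1$ satisfies the event of Lemma 8(b). After enlarging $m_0$ if necessary, the probability that more than $K/8$ stars are not good is at most $2^Ke^{-c_1mK/8}\le e^{-cp}$. At most $\alpha K\le K/8$ stars meet the support of $\beta_\star$.

The excess $Q^W(\hat\beta)-\min Q^W$ is a sum of non-negative contributions from the blocks. A good star without signal contributes at least $c_1m$ if its hub has $|\hat\beta_j|\le\tau\sqrt m/2$. By (13), the number of such stars is at most
$$\frac{C_2\sqrt\alpha\,p}{c_1m}\le\frac{4dC_2\sqrt\alpha}{c_1}K\le\frac K4,$$
where the last inequality fixes $\alpha$. There remains a set $\mathsf J$ of at least $K/2$ hubs with
$$\beta_{\star,j}=0,\qquad\hat\gamma_j\ge\hat\beta_j^2>\tau^2m/4\ge z.$$
This proves (i).

*Step 4: the error.* Now let $A$ denote the normalized design and $\epsilon$ the full noise vector. Let $\tilde\beta=\tilde\beta(t)$ with $t\le z$. For $j\in\mathsf J$, the definition of $\tilde\beta$ gives $a_j'(y-A\tilde\beta)=\tilde\beta_j/\hat\gamma_j$. Since $\beta_{\star,j}=0$ and $\hat\gamma_j>1$,
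$$\|A_{\mathsf J}'\epsilon\|\le(\kappa+1)\|\tilde\beta-\beta_\star\|.$$
For a fixed set $T$ of $k\ge K/2$ hubs, $\kappa\|A_T'\epsilon\|^2$ dominates a $\chi^2_k$ variable. The Chernoff bound gives $\mathbb P[\chi_k^2\le e^{-9}k]\le e^{-4k}\le e^{-2K}$. There are at most $2^K$ such sets. Outside an event of probability $e^{-K}$, we thus have $\|A_{\mathsf J}'\epsilon\|^2\ge e^{-9}K/(2\kappa)$. Since $K\ge p/(Cz)$, this proves (ii). $\square$

### 4.5. Proof of Corollary 3

Let $z_1=\sqrt{p/s}$, which we may assume is at least $16$. Use a block-diagonal design. The first block is the design of Theorem 2 for $p-s$ columns and threshold $z_1$, and it carries no signal. The second block is $I_s$, with all coefficients equal to $\sqrt{z_1}/2$. H2 and H3 hold after doubling $\kappa$.

With probability at least $1-e^{-c\sqrt{sp}}$, the first block contributes squared error at least $c\sqrt{sp}$ for all $z\le z_1$.

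A coordinate of the second block has $\hat\gamma_j\le z_1$ whenever $|\epsilon_j|\le2$. By Hoeffding's inequality, this happens for at least $s/2$ coordinates with probability at least $1-e^{-2s/5}$. The second block then contributes at least $sz_1/8=\sqrt{sp}/8$ for all $z\ge z_1$.

The two failure probabilities sum to at most $e^{-s/25}$ when $s/p$ is small enough. $\square$

### 4.6. Proof of Proposition 4

In this section constants depend on $\kappa$. Let $\mathsf S$ be the support of $\beta_\star$, and put $\mathsf I=\hat{\mathsf I}(z)$ and $\hat u=\hat\beta-\beta_\star$. By Lemma 6(c),
$$|\beta_{\star,j}|\le\sqrt z+|\hat u_j|\quad(j\in\mathsf S\setminus\mathsf I),\qquad|\beta_{\star,j}|/\hat\gamma_j\le1+|\hat u_j|\quad(j\in\mathsf S\cap\mathsf I).$$
We also have
$$(G_{\mathsf{II}}+\hat\Gamma_{\mathsf I}^{-1})(\tilde\beta(z)-\beta_\star)_{\mathsf I}=A_{\mathsf I}'\epsilon+G_{\mathsf{II}^c}\beta_{\star,\mathsf I^c}-\hat\Gamma_{\mathsf I}^{-1}\beta_{\star,\mathsf I}.$$
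Therefore
$$\|\tilde\beta(z)-\beta_\star\|^2\le C\Big(\sum_{j\in\mathsf I}(a_j'\epsilon)^2+\|\hat u_{\mathsf S}\|^2+sz\Big).\tag{14}$$
Since $G\hat u=A'\epsilon-A'(y-A\hat\beta)$, Lemma 6(a) gives $\|\hat u\|\le\kappa(\|A'\epsilon\|+\sqrt p)$. As $\mathbb E\|A'\epsilon\|^2=p$, we get $\mathbb E\|\hat u\|^2\le Cp$, and the first bound follows.

Now let $\beta_\star=0$. A union bound over the possible sets $\mathsf I$ would lose a factor $\log z$. We avoid this by showing that, for $x\ge15$,
$$\mathbb E\big[(a_j'\epsilon)^2\mathbf 1\{\hat\beta_j\ge x\}\big]\le C\big(\mathbb P[\hat\beta_j\ge x/2]+x^{-2}\big).\tag{15}$$

Let $a^j=AG^{-1}e_j$, so that $A'a^j=e_j$. The vector $h=a^j-a_j$ is orthogonal to $a_j$, and $\|h\|^2\le\kappa$. For $\delta>0$ and $\Delta\in\mathbb R$, put $y^\dagger=y-\Delta a_j+\delta a^j$. By Lemma 6(a), up to a term that does not depend on $\beta$,
$$Q_{y^\dagger}(\beta)=Q_y(\beta+\Delta e_j)-2\delta\beta_j+E(\beta),\qquad|E(\beta)|\le2|\Delta|.$$
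Let $\beta$ minimize $Q_y$ and let $\beta^\dagger$ minimize $Q_{y^\dagger}$. The inequality $Q_{y^\dagger}(\beta^\dagger)\le Q_{y^\dagger}(\beta-\Delta e_j)$ gives
$$\beta_j^\dagger\ge\beta_j-|\Delta|(1+2/\delta).\tag{16}$$

Write $\epsilon=\xi a_j+w$, where $\xi=a_j'\epsilon$ is independent of $w\perp a_j$. Let $\mathcal A$ be the set of $w\perp a_j$ such that, for some $|\xi|\le\sqrt x/20$, some minimizer of $Q_{\xi a_j+w}$ has $\beta_j\ge x$. This set is closed. By independence and the Gaussian tail bound, the left side of (15) is at most $\mathbb P[w\in\mathcal A]+Cx^{-2}$.

Take $\delta=x^{-1/2}$. Let $w\in\mathcal A$, with $\xi$ as in the definition of $\mathcal A$, and let $|\xi^\dagger|\le\sqrt x/20$. Apply (16) with $\Delta=\xi+\delta-\xi^\dagger$. Every minimizer at the data $\xi^\dagger a_j+w+\delta h$ then has $j$-th coordinate at least $x-(3x/10+3)\ge x/2$. Hence
$$\begin{aligned}\mathbb P[\hat\beta_j\ge x/2]&\ge c\,\mathbb P[w-\delta h\in\mathcal A]=c\,\mathbb E\big[\mathbf 1_{\mathcal A}(w)\,e^{-\delta h'w-\delta^2\|h\|^2/2}\big]\\&\ge c\,e^{-1-\kappa/2}\big(\mathbb P[w\in\mathcal A]-\mathbb P[\delta h'w>1]\big).\end{aligned}$$
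The last probability is at most $e^{-x/(2\kappa)}$, which proves (15).

The same bound holds for $-\hat\beta_j$. Summing over $j$ and using Markov's inequality,
$$\mathbb E\sum_j(a_j'\epsilon)^2\mathbf 1\{|\hat\beta_j|\ge x\}\le C\,\frac{\mathbb E\|\hat\beta\|^2+p}{x^2}\le\frac{Cp}{x^2}.$$
If $z\ge\max(2\kappa,450)$, Lemma 6(c) gives $|\hat\beta_j|\ge\sqrt{z/2}$ on $\mathsf I$. Taking $x=\sqrt{z/2}$ and using (14) proves the second bound. For smaller $z$, it follows from the first. $\square$

### 4.7. Proof of Proposition 5

In this section constants depend on $\lambda_-$ and $\lambda_+$. By hypothesis, we can fix $\lambda$ with $\lambda_+/(1+\lambda_+)<\lambda<\lambda_-\le1$. The first inequality is equivalent to
$$(\lambda_+-\lambda)(1-\lambda)<\lambda^2.\tag{17}$$
Put $H=G-\lambda I\succ0$, $\theta_j=\gamma_j/(1+\lambda\gamma_j)\in[0,1/\lambda)$, and $\Theta=\operatorname{diag}(\theta)$. Since $I+G\Gamma=(I+H\Theta)(I+\lambda\Gamma)$, the pair $(\hat\beta,\hat\theta)$ minimizes
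$$\|y-A\beta\|^2+\sum_jk(\beta_j,\theta_j)+\psi(\theta),\tag{18}$$
where
$$k(x,t)=x^2/t-\lambda x^2-\log(1-\lambda t),\qquad\psi(\theta)=\log\det(I+H\Theta).$$
The Hessian of $\psi$ is $-U\circ U$, where $U=(H^{-1}+\Theta)^{-1}\preceq H$ and $\circ$ is the entrywise product. By the Schur product theorem,
$$0\preceq U\circ U\preceq(\lambda_+-\lambda)\,I\circ U\preceq(\lambda_+-\lambda)(1-\lambda)I.\tag{19}$$

Let $\mathsf N=\mathsf S^c$, and consider the auxiliary criterion
$$\Phi_\epsilon(u,\theta_{\mathsf N})=\|\epsilon-Au\|^2+\sum_{j\in\mathsf N}k(u_j,\theta_j)+\psi(\theta_{\mathsf N},0).$$
The function $x^2/t$ is jointly convex, $G\succ\lambda I$, and $-\log(1-\lambda t)$ has second derivative at least $\lambda^2$. By (17) and (19), $\Phi_\epsilon$ is $\mu$-strongly convex for some $\mu=\mu(\lambda_-,\lambda_+)>0$.

Let $u^\circ(\epsilon)$ be the $u$-part of its unique minimizer. Apart from a constant, the noise enters through the linear term $-2\epsilon'Au$, so $u^\circ$ is $C$-Lipschitz. It is also odd, so its coordinates have mean zero. By Gaussian concentration, with probability at least $1-4/p$,
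$$\|u^\circ\|_\infty+\|A'\epsilon\|_\infty\le C\sqrt{\log p}.\tag{20}$$

The first-order conditions for (18) in $(\beta_{\mathsf N},\theta_{\mathsf N})$ provide a subgradient of $\Phi_\epsilon$ at $(\hat u,\hat\theta_{\mathsf N})$. Its components along $u_{\mathsf S}$, $u_{\mathsf N}$ and $\theta_{\mathsf N}$ are
$$-2A_{\mathsf S}'(y-A\hat\beta),\qquad0,\qquad\nabla_{\mathsf N}\psi(\hat\theta_{\mathsf N},0)-\nabla_{\mathsf N}\psi(\hat\theta_{\mathsf N},\hat\theta_{\mathsf S}).$$
By Lemma 6(a), (17) and (19), its norm is at most $2\sqrt s+\lambda^2\|\hat\theta_{\mathsf S}\|\le3\sqrt s$. Strong convexity gives $\|\hat u-u^\circ\|\le3\sqrt s/\mu$.

On the event (20), it follows that $\|\hat u_{\mathsf S}\|^2\le Cs\log p$. If $z\ge C\log p$ with $C$ large enough, Lemma 6(c) shows that every $j\in\mathsf I\cap\mathsf N$ has $|\hat u_j-u_j^\circ|\ge1$. Hence $|\mathsf I|\le Cs$, and $\sum_{j\in\mathsf I}(a_j'\epsilon)^2\le Cs\log p$. Substituting in (14) completes the proof. $\square$
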